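\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}{Corollary}
\newcounter{rem}
\newenvironment{remark}{\par\smallskip\refstepcounter{rem}\itshape Remark \therem:\ }{\par\smallskip}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{When More Inertia Cannot Increase the Primary Control Effort: Exact Conditions on the Spectrum of Power Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inertia, droop control and new lines are added to power grids in the expectation that they ease the absorption of fluctuating generation. We determine for which fluctuations this expectation is always met. The model is the linearized lossless swing dynamics, with arbitrary inertia and damping, possible ties to an infinite bus, and a stationary source with a continuous, integrable correlator. The metric is the primary control effort, measured from the nominal frequency. Let $W(\nu^2)$ be $\nu^2$ times the power spectrum of the source, and let $N$ be the number of buses on the longest simple path from the source to a given bus. We prove that inertia added at that bus never increases the effort, whatever the parameters and ties, if and only if $W^{(2N-1)}\ge0$. Inertia is therefore harmless on all grids exactly when $W$ is a Bernstein function. A similar criterion holds for damping, while stronger lines are harmless on all grids exactly for mixtures of Ornstein--Uhlenbeck noises. The three classes of noises are strictly nested. We finally consider slow noise with a spectral tail $\nu^{-\beta}$, $1<\beta<3$, on any connected grid with a tie. To leading order in the correlation time, every addition of inertia lowers the effort if $\beta<2$ and raises it if $\beta>2$. The irrelevance of inertia reported by Tyloo and Jacquod for exponentially correlated noise corresponds to the threshold $\beta=2$.
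\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{s} wind and solar plants replace synchronous machines, power grids must absorb more noise with less rotating mass~\cite{Ulb14}. The usual remedies are synthetic inertia, stronger droop control and additional lines. They are not guaranteed to help. A new line can destroy a synchronous state or weaken its stability~\cite{Wit12,Col16}, which is a form of Braess's paradox. Simulations also show that additional inertia can enlarge cascades of failures~\cite{Par25,Bra26}.

The known formulas for the primary control effort under noise display no such anomaly. For white noise, the effort is a weighted sum of inverse inertias~\cite{Poo17}. Exponentially correlated, or Ornstein--Uhlenbeck (OU), noise was treated in Ref.~\cite{Col18} for damping proportional to inertia. Under the same assumption, Tyloo and Jacquod~\cite{Tyl20} obtained an effort that decreases with inertia and becomes independent of it at long correlation times. They conjectured that this independence persists in heterogeneous grids, and inferred that renewable fluctuations do not by themselves call for more inertia. Related analyses of step disturbances assume proportional machines~\cite{Pag20} or expand around them~\cite{Pag19}. Each of these works fixes the form of the disturbance. This may matter, since measured wind power does not have the $\nu^{-2}$ tail of OU noise. Its spectrum decays as $\nu^{-5/3}$ for single plants~\cite{Apt07} and steepens to $\nu^{-7/3}$ after aggregation~\cite{Ban17}.

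Here we make the noise the unknown. For which fluctuations is an upgrade guaranteed not to increase the effort, and how does the answer depend on where the upgrade is made? We answer this for linearized lossless grids that may be tied to an infinite bus, with the effort measured from the nominal frequency. For inertia and damping we obtain a necessary and sufficient condition on every graph. It involves one derivative of one function of the noise, whose order grows by two with each bus on the longest path from the source to the upgrade. For lines, the noises that are safe on all grids are exactly the OU mixtures. We then show that, on tied grids, the effect of inertia on slow noise changes sign at the OU exponent.

The closest mathematical results concern functions of a single symmetric matrix. Micchelli and Willoughby~\cite{Mic79} related the signs of their entries to divided differences and to Bernstein functions, and Loewner~\cite{Loe34} characterized their monotonicity. With heterogeneous damping there is no common modal basis, and the effort is not a function of one matrix. We handle this with an expansion over simple paths. In mechanics, energy balance is known to make the power absorbed from certain white or Brownian inputs independent of most parameters~\cite{Cla12,Lan14}. To our knowledge, the noises for which it is monotone in these parameters have not been characterized.

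Notation is collected in Section~\ref{sec:not}. Section~\ref{sec:model} introduces the model and computes the sensitivities of the effort. The criteria are proved in Section~\ref{sec:main} and applied to explicit noises in Section~\ref{sec:ex}. Section~\ref{sec:concl} concludes.

\section{Mathematical Notation}\label{sec:not}
Matrices are compared in the positive semidefinite order, $\hat e^j$ is the $j$-th unit vector, and $\overline{X}$ is a noise average. We write $u_+^q$ for $u^q$ if $u>0$ and for $0$ otherwise, also when $q=0$. Integrals without limits run over $(0,\infty)$, and measures are nonnegative. For a continuous function $\phi$, the inequality $\phi^{(r)}\ge0$ is meant in the sense of distributions on $(0,\infty)$. A nonnegative $\phi$ is a Bernstein function if $(-1)^{r-1}\phi^{(r)}\ge0$ for all $r\ge1$~\cite{SSV}.

\section{Heterogeneous Grids and their Response to Stationary Noise}\label{sec:model}
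\subsection{Linearized swing dynamics}
Small angle deviations from a synchronous state of a lossless grid with buses $1,\dots,n$ obey~\cite{Tyl20}
\begin{equation}\label{eq:swing}
\bm M\dot{\bm\omega}+\bm D\bm\omega+\LL\,\delta\bm\theta=\delta\bm P(t),\qquad \bm\omega=\delta\dot{\bm\theta}.
\end{equation}
The diagonal matrices $\bm M$ and $\bm D$ hold the inertias $m_j\ge0$ and the dampings $d_j>0$. The lines form a connected graph with weights $w_{jk}>0$, and
\begin{equation}
\LL_{jk}=-w_{jk}\quad(j\ne k),\qquad \LL_{jj}=a_j+\sum_k w_{jk}.
\end{equation}
The weight $a_j\ge0$ is a \emph{tie} from bus $j$ to an infinite bus, which is not counted as a vertex of the graph. A grid is \emph{islanded} if all $a_j$ vanish. We regard $m_j,d_j,a_j,w_{jk}$ as independent parameters. For the lines this neglects the shift of the operating point caused by an upgrade, as in the DC approximation.

Uncorrelated sources contribute additively to the effort, so we consider one source, at bus $1$. It is stationary with zero mean, and its correlator $C(t)=\overline{\delta P_1(t)\delta P_1(0)}$ is continuous, integrable and not identically zero. Its spectrum
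\begin{equation}
S(\nu)=2\int C(t)\cos(\nu t)\,\dd t\ \ge0
\end{equation}
is then continuous, bounded and integrable.

\subsection{The primary control effort}
The effort is the stationary average $\cP=\overline{\bm\omega^\top\bm D\bm\omega}$~\cite{Poo17}. Define
\begin{equation}
\bm G(s)=(s^2\bm M+s\bm D+\LL)^{-1},\qquad \bm Y(s)=s\bm G(s).
\end{equation}
At $s=\ii\nu$, the Hermitian part of $\bm Y^{-1}$ is $\bm D$. Hence $\|\bm Y\|\le1/\min_jd_j$ and $\bm Y^*\bm D\bm Y=(\bm Y+\bm Y^*)/2$. It follows that $\re Y_{11}(\ii\nu)\ge0$ and
\begin{equation}\label{eq:P}
\cP=\langle Y_{11}\rangle,\qquad \langle H\rangle:=\frac1\pi\int S(\nu)\re H(\ii\nu)\,\dd\nu .
\end{equation}
If $H$ is real rational, stable and strictly proper, with impulse response $h$, then Fubini's theorem gives
\begin{equation}\label{eq:time}
\langle H\rangle=\int C(t)h(t)\,\dd t .
\end{equation}

We call a grid \emph{regular} if $\bm M$ and $\LL$ are positive definite. By dominated convergence, $\cP$ is continuous in all parameters. It therefore suffices to prove monotonicity on regular grids.

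\begin{remark}\label{rem:centre}
The metric of Ref.~\cite{Tyl20} subtracts from $\bm\omega$ its damping-weighted mean. It agrees with $\cP$ on tied grids, in the following sense. Replace the infinite bus by an ordinary bus $0$ and let $d_0\to\infty$. For each $\nu>0$, $Y_{01}=O(1/d_0)$ and the entries of $\bm Y$ on the original buses converge to those of the tied grid. The subtracted term $|\sum_kd_kY_{k1}|^2/\sum_kd_k$ thus tends to zero, and it is bounded by $\re Y_{11}$. Both metrics of the enlarged grid therefore tend to $\cP$. In particular, every counterexample below that uses ties yields an islanded one with one more bus, for both metrics.
\end{remark}

\begin{remark}
On islanded grids our monotonicity results concern $\cP$ only, because the subtracted metric is monotone in inertia for no noise at all. Take two buses with $m_1=0$ and $d_1=d_2=w_{12}=1$. That metric is then $\overline{(\omega_1-\omega_2)^2}/2$. As $m_2$ goes from $0$ to $\infty$, the squared gain from $\delta P_1$ to $\omega_1-\omega_2$ goes from $\nu^2/(\nu^2+4)$ to the larger value $\nu^2/(\nu^2+1)$.
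\end{remark}

\subsection{Path expansion and sensitivities}
Let $\cF$ be the set of real rational functions that have all their poles in $\re s<0$ and are $O(s^{-2})$ at infinity. For $F\in\cF$ put
\begin{equation}
\rho_F(x)=-\pi^{-1}\im F(\ii\sqrt x),\qquad x>0 .
\end{equation}
Even powers of $s$ are real on the imaginary axis. Thus $\rho_F$ is bounded and $O(x^{-3/2})$, and it is $O(x^{-5/2})$ if $F=O(s^{-4})$. Inverting the sine transform gives the impulse response of $F$,
\begin{equation}\label{eq:imp}
f(t)=\int\rho_F(x)\,\frac{\sin(\sqrt x\,t)}{\sqrt x}\,\dd x .
\end{equation}
Taking its Laplace transform, we get for $z>0$
\begin{equation}\label{eq:stieltjes}
F(\sqrt z)=\int\frac{\rho_F(x)}{z+x}\,\dd x,\qquad \int\rho_F\,\dd x=\lim_{s\to\infty}s^2F(s).
\end{equation}
We write $\cF_+$ for the set of $F\in\cF$ with $\rho_F\ge0$. The next statement uses the classical self-avoiding expansion of a resolvent~\cite{Fee48}.

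\begin{prop}\label{prop:path}
On a regular grid, $G_{1j}$ is a sum over the simple paths from $1$ to $j$. Each term is a product of elements of $\cF_+$, with one factor per bus on the path.
\end{prop}
\begin{IEEEproof}
A pole of $\bm G$ is a root of $\bm v^*(s^2\bm M+s\bm D+\LL)\bm v$ for some $\bm v\ne0$. This quadratic has positive coefficients, so $\re s<0$. Also $\bm G=O(s^{-2})$, and $\rho_{G_{kk}}(\nu^2)=\re Y_{kk}(\ii\nu)/(\pi\nu)\ge0$. Hence $G_{kk}\in\cF_+$. The same argument applies after deleting any set of buses from the rows and columns of $\bm G^{-1}$.

Let $\bm G^{[1]}$ be the inverse obtained after deleting bus $1$. The rows other than the first of $\bm G^{-1}\bm G\hat e^1=\hat e^1$ give
\[
G_{1j}=G_{11}\sum_{k\ne1}w_{1k}\,G^{[1]}_{kj},\qquad j\ne1 .
\]
Iterating this identity, and absorbing the positive weights into the factors, proves the claim.
\end{IEEEproof}

The noise will enter through two functions of the squared frequency,
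\begin{subequations}\label{eq:WU}
\begin{align}
W(x)&=2x\int C(t)\cos(\sqrt x\,t)\,\dd t=xS(\sqrt x),\\
U(x)&=2\sqrt x\int C(t)\sin(\sqrt x\,t)\,\dd t .
\end{align}
\end{subequations}
The first is the spectrum of the ramp rate of the source. Both belong to the set $\Phi$ of continuous functions on $[0,\infty)$ with
\begin{equation}
\phi(0)=0,\quad\lim_{x\to\infty}\frac{\phi(x)}x=0,\quad\int\frac{|\phi(x)|\,\dd x}{(1+x)^{3/2}}<\infty .
\end{equation}
The limit follows from the Riemann--Lebesgue lemma. The integral is finite for $W$ because $S\in L^1$, and for $U$ because the sine transform of $C$ is bounded and in $L^2$.

\begin{prop}\label{prop:sens}
On a regular grid, with $F=G_{1j}^2$,
\begin{subequations}\label{eq:sens}
\begin{align}
\partial\cP/\partial m_j&=-\langle s^3F\rangle=\tfrac12\int W\rho_F\,\dd x,\label{eq:sensm}\\
\partial\cP/\partial d_j&=-\langle s^2F\rangle=\tfrac12\int U\rho_F\,\dd x,\label{eq:sensd}\\
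\partial\cP/\partial w_{jk}&=-\langle s\,(G_{1j}-G_{1k})^2\rangle.\label{eq:sensw}
\end{align}
\end{subequations}
The second equalities in \eqref{eq:sensm} and \eqref{eq:sensd} hold for every $F\in\cF$ that is $O(s^{-4})$.
\end{prop}
\begin{IEEEproof}
We have $\|\bm G(\ii\nu)\|=O((1+\nu^2)^{-1})$ locally uniformly in the parameters. We may thus differentiate \eqref{eq:P} under the integral, using $\partial\bm G=-\bm G(\partial\bm G^{-1})\bm G$. At $s=\ii\nu$ one has $\re(s^3F)=-\pi\nu^3\rho_F(\nu^2)$, which gives the second equality in \eqref{eq:sensm}. The impulse response of $s^2F$ is $f''(t)=-\int\rho_F\sqrt x\sin(\sqrt x\,t)\,\dd x$ by \eqref{eq:imp}. Inserting it in \eqref{eq:time} gives the second equality in \eqref{eq:sensd}.
\end{IEEEproof}

\section{Grid Upgrades and the Spectrum of the Noise}\label{sec:main}
We call an upgrade \emph{harmless} on a graph if $\cP$ is nonincreasing in the upgraded parameter for all values of all parameters, ties included.

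\subsection{Inertia and damping}
For $N\ge1$ let
\begin{equation}
\cB_N=\{\phi\in\Phi:\ \phi^{(2N-1)}\ge0\}.
\end{equation}
We need two properties of these classes.

\begin{lem}\label{lem:rep}
If $\phi\in\cB_N$, then $(-1)^{r-1}\phi^{(r)}\ge0$ for $1\le r\le2N-1$, and there is a measure $\mu$ on $(0,\infty)$ with
\begin{equation}\label{eq:will}
\phi(x)=\int\big[1-(1-x/y)_+^{2N-2}\big]\,\mu(\dd y).
\end{equation}
In particular $\cB_{N+1}\subset\cB_N$, and $\bigcap_N\cB_N$ is the set of Bernstein functions in $\Phi$.
\end{lem}
\begin{IEEEproof}
Let $\Delta_h$ be the forward difference with step $h>0$. By mollification, $\Delta_h^{2N-1}\phi\ge0$. Suppose that $(-1)^r\Delta_h^{r+1}\phi\ge0$ for some $r\ge1$. The sequence $u_l=(-1)^{r-1}\Delta_h^r\phi(x+lh)$ is then nonincreasing. If $u_0<0$, summing $r$ times shows that $|\phi(x+lh)|$ grows at least like $l^r$, which contradicts $\phi=o(x)$. Hence $(-1)^{r-1}\Delta_h^r\phi\ge0$. Descending in $r$ and letting $h\to0$ gives the signs.

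For $N=1$, Eq.~\eqref{eq:will} holds with $\mu=\dd\phi$. For $N\ge2$ we use Williamson's theorem~\cite{Wil56}: if $p\ge2$ and $(-1)^r\psi^{(r)}$ is nonnegative, nonincreasing and convex on $(0,\infty)$ for $0\le r\le p-2$, then $\psi(x)=\int_{[0,\infty)}(1-ux)_+^{p-1}\gamma(\dd u)$ for a measure $\gamma$. It applies to $\psi=\phi'$ with $p=2N-2$. There is no atom at $u=0$ because $\phi=o(x)$. Integrating from $0$ to $x$ and setting $y=1/u$ gives \eqref{eq:will}.
\end{IEEEproof}

\begin{lem}\label{lem:pos}
Let $\phi\in\cB_N$, and let $F$ be a product of $p$ elements of $\cF_+$ with $2\le p\le2N$. Then $\int\phi\,\rho_F\,\dd x\le0$.
\end{lem}
\begin{IEEEproof}
Put $R_q(y)=\int(y-x)_+^q\rho_F(x)\,\dd x$, a continuous function of $y$. The identity
\[
\frac1{z+x}=(p-1)\int\frac{(y-x)_+^{p-2}}{(z+y)^p}\,\dd y
\]
and \eqref{eq:stieltjes} give the absolutely convergent representation
\begin{equation}\label{eq:rep1}
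F(\sqrt z)=(p-1)\int\frac{R_{p-2}(y)}{(z+y)^p}\,\dd y .
\end{equation}

A second representation comes from the product rule for Stieltjes transforms~\cite{Hir55}. By Feynman's parametrization, $\prod_{l=1}^p(z+x_l)^{-1}$ is the average of $(z+\sum_lt_lx_l)^{-p}$ over the simplex $t_l\ge0$, $\sum_lt_l=1$. Applying \eqref{eq:stieltjes} to each factor of $F$ therefore gives
\begin{equation}\label{eq:rep2}
F(\sqrt z)=\int\frac{\sigma(\dd y)}{(z+y)^p}
\end{equation}
with a finite nonnegative measure $\sigma$.

Since $(p-1)!\,(z+y)^{-p}=\int t^{p-1}e^{-t(z+y)}\dd t$, the uniqueness theorem for Laplace transforms, used twice, identifies the densities in \eqref{eq:rep1} and \eqref{eq:rep2}. Hence $R_{p-2}\ge0$. From $R_{q+1}(y)=(q+1)\int_0^yR_q$ we get $R_{2N-2}\ge0$.

Finally, $\int\rho_F\,\dd x=0$ by \eqref{eq:stieltjes}, because $p\ge2$. The integrand of \eqref{eq:will} is nonnegative and $\int\phi|\rho_F|\,\dd x<\infty$, so Fubini's theorem gives
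\[
\int\phi\,\rho_F\,\dd x=-\int y^{2-2N}R_{2N-2}(y)\,\mu(\dd y)\le0 .
\]
\end{IEEEproof}

We can now state the main result.

\begin{prop}\label{prop:main}
Fix a connected graph and a bus $j$. Let $N$ be the largest number of buses on a simple path from the source to $j$, so that $N=1$ if $j=1$.
\begin{itemize}
\item[(a)] Adding inertia at $j$ is harmless if and only if $W\in\cB_N$.
\item[(b)] Adding damping at $j$ is harmless if and only if $U\in\cB_N$.
\end{itemize}
\end{prop}

\begin{cor}\label{cor:all}
Inertia is harmless at every bus of every grid with at most $N$ buses if and only if $W\in\cB_N$. It is harmless on all grids if and only if $W$ is a Bernstein function. The same holds for damping, with $U$ in place of $W$.
\end{cor}

\begin{cor}\label{cor:nest}
If $W\in\cB_{N+1}$, then $U\in\cB_N$. Thus, if inertia is harmless on all grids, so is damping.
\end{cor}

\begin{cor}\label{cor:approx}
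If $W\in\cB_N$ for some $N\ge2$, then on every grid, of any size, and for all inertia matrices $\bm M'\ge\bm M$,
\begin{equation}\label{eq:approx}
\cP(\bm M')\le\Big(1+\frac1{2N-2}\Big)\cP(\bm M).
\end{equation}
\end{cor}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
Let $\phi=W$ in case (a) and $\phi=U$ in case (b).

\emph{Sufficiency.} On a regular grid, Proposition~\ref{prop:path} writes $G_{1j}^2$ as a sum of products of between $2$ and $2N$ elements of $\cF_+$. By Lemma~\ref{lem:pos} and Proposition~\ref{prop:sens}, the derivative of $\cP$ is nonpositive. Continuity extends the monotonicity to all grids.

\emph{Necessity.} We turn a longest path into a chain of weakly coupled, identical resonators. Fix $y,\epsilon>0$ and a simple path from $1$ to $j$ with $N$ buses. Give its lines the weight $\eta$, and all other lines the weight $\eta^N$. Set $m_k=1$ and $d_k=\epsilon$ at every bus. For small $\eta$ we can choose positive ties such that $\LL_{kk}=y$ for all $k$. The grid is then regular, and
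\[
\bm G=\sum_{r\ge0}g^{r+1}\bm A^r,\qquad g(s)=\frac1{s^2+\epsilon s+y},
\]
on the imaginary axis, where $\bm A$ is the matrix of line weights. Any walk from $1$ to $j$ other than the chosen path either has at least $N$ steps or uses a line of weight $\eta^N$. Therefore
\[
G_{1j}=\eta^{N-1}g^N+O(\eta^N|g|)
\]
uniformly on that axis. It follows that $\eta^{2-2N}s^pG_{1j}^2\to s^pg^{2N}$ uniformly as $\eta\to0$, for $p=2,3$. If the upgrade is harmless, Proposition~\ref{prop:sens} yields
\begin{equation}\label{eq:test}
\int\phi\,\rho_{g^{2N}}\,\dd x\le0\qquad\text{for all }y,\epsilon>0 .
\end{equation}

Now define
\[
\phi_\epsilon(y)=\int\phi\,\rho_g\,\dd x,\qquad\rho_g(x)=\frac1\pi\,\frac{\epsilon\sqrt x}{(y-x)^2+\epsilon^2x}.
\]
We have $\partial_y^rg=(-1)^rr!\,g^{r+1}$. For $r\ge1$, $\rho_{g^{r+1}}=O((1+x)^{-2})$ locally uniformly in $y$, so we may differentiate under the integral. Equation~\eqref{eq:test} then says that $\phi_\epsilon^{(2N-1)}\ge0$.

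The kernel $\rho_g$ is nonnegative, and it has unit mass by \eqref{eq:stieltjes}. For $y$ in a compact subset of $(0,\infty)$ and $|x-y|\ge h>0$, it is at most $c_h\,\epsilon\,(1+x)^{-3/2}$. Since $\phi\in\Phi$, it follows that $\phi_\epsilon\to\phi$ locally uniformly as $\epsilon\to0$. The inequality passes to the limit in the sense of distributions, so $\phi\in\cB_N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the corollaries]
Corollary~\ref{cor:all} follows from the nesting in Lemma~\ref{lem:rep} and, for necessity, from the path graph with $N$ buses.

For Corollary~\ref{cor:nest}, let $F=G_{1j}^2$ on a regular grid with at most $N$ buses. The function $g_\epsilon=[(1+\epsilon s)(s+\epsilon)]^{-1}$ is the response of a single bus, so it lies in $\cF_+$. Thus $Fg_\epsilon$ is a sum of products of at most $2N+1$ elements of $\cF_+$, and Lemma~\ref{lem:pos} gives $\langle s^3Fg_\epsilon\rangle\ge0$. On the imaginary axis, $|sg_\epsilon|\le1$ and $sg_\epsilon\to1$ for $s\neq0$. Hence $\langle s^2F\rangle\ge0$. Damping is therefore harmless on these grids, and $U\in\cB_N$.

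For Corollary~\ref{cor:approx}, put $q=2N-2$. For $v\ge0$,
\begin{equation}\label{eq:elem}
0\le e^{-v}-(1-v/q)_+^q\le v^2e^{-v}/q\le(1-e^{-v})/q .
\end{equation}
The middle inequality is trivial for $v>q$. For $v\le q$ it follows from $e^v(1-v/q)^q\ge(1-v^2/q^2)^q\ge1-v^2/q$. The last one is $v^2\le e^v-1$. With $\mu$ from \eqref{eq:will} for $W$, define the Bernstein function
\[
\widetilde W(x)=\int(1-e^{-qx/y})\,\mu(\dd y).
\]
By \eqref{eq:elem}, $\widetilde W\le W\le(1+1/q)\widetilde W$. The spectrum $\widetilde W(\nu^2)/\nu^2$ lies below $S$ and is a mixture of Gaussians. Its correlator is therefore continuous, nonnegative and integrable. Let $\widetilde\cP$ be its effort. Since $\re Y_{11}\ge0$, Eq.~\eqref{eq:P} and Corollary~\ref{cor:all} give
\[
\frac{\cP(\bm M')}{1+1/q}\le\widetilde\cP(\bm M')\le\widetilde\cP(\bm M)\le\cP(\bm M).
\]
\end{IEEEproof}

\begin{remark}
Inertia placed at the source is harmless exactly when $\nu^2S(\nu)$ is nondecreasing, however large the grid. On a radial grid, inertia placed $\ell$ lines away from the source is harmless exactly when $W^{(2\ell+1)}\ge0$.
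\end{remark}

\begin{remark}
Corollary~\ref{cor:approx} turns a test on small grids into a bound for all grids. If inertia is harmless on two-bus grids, it cannot raise the effort of any grid by more than $50\%$. One-bus grids give no such bound, as shown in Section~\ref{sec:family}. We do not know the best constant in \eqref{eq:approx}.
\end{remark}

\subsection{Lines}
The sensitivity \eqref{eq:sensw} involves a difference of two responses, to which Lemma~\ref{lem:pos} does not apply. The resulting condition is more restrictive.

\begin{prop}\label{prop:lines}
Increasing a line weight is harmless for every line of every graph if and only if
\begin{equation}\label{eq:mix}
C(t)=\int e^{-\lambda|t|}\mu(\dd\lambda)
\end{equation}
for a finite measure $\mu$ on $(0,\infty)$. In that case, on every grid,
\begin{equation}\label{eq:Pmix}
\cP=\int\big[(\lambda\bm M+\bm D+\LL/\lambda)^{-1}\big]_{11}\,\mu(\dd\lambda),
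\end{equation}
and inertia, damping and ties are harmless as well.
\end{prop}
\begin{IEEEproof}
If \eqref{eq:mix} holds, then \eqref{eq:time} gives $\cP=\int Y_{11}(\lambda)\mu(\dd\lambda)$ on regular grids. This is \eqref{eq:Pmix}, and it extends to all grids by continuity. Each upgrade adds a positive semidefinite matrix to the one being inverted, so it cannot increase $\cP$.

Conversely, suppose that lines are harmless. Fix $\lambda_1,\dots,\lambda_r>0$ and nonzero real numbers $c_1,\dots,c_r$. Build a grid from the source, two buses $j$ and $k$, and $r$ intermediate buses. Join the source to each intermediate bus with weight $\eta$. Join the $l$-th intermediate bus with weight $\eta|c_l|$ to $j$ if $c_l>0$, and to $k$ if $c_l<0$. Join $j$ to $k$ with weight $\eta$.

Fix $\epsilon>0$. For small $\eta$, we can choose positive inertias, dampings and ties so that the diagonal entries of $\bm G^{-1}$ are $(1+\epsilon s)^2$ at $1,j,k$, and $(1+\epsilon s)(s+\lambda_l)$ at the $l$-th intermediate bus. Expanding in $\eta$ gives, on the imaginary axis,
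\[
G_{1j}-G_{1k}=\frac{\eta^2}{(1+\epsilon s)^5}\sum_l\frac{c_l}{s+\lambda_l}+O\Big(\frac{\eta^3}{1+|s|^2}\Big).
\]
Insert this in \eqref{eq:sensw}, divide by $\eta^4$, and let $\eta\to0$ and then $\epsilon\to0$. Dominated convergence gives
\begin{equation}\label{eq:quad}
\sum_{l,l'}c_lc_{l'}\Big\langle\frac s{(s+\lambda_l)(s+\lambda_{l'})}\Big\rangle\ge0 .
\end{equation}

Put $\chi(\lambda)=\lambda\int C(t)e^{-\lambda t}\dd t=\langle\lambda/(s+\lambda)\rangle$. By \eqref{eq:P}, $0\le\chi\le C(0)$. By partial fractions, the bracket in \eqref{eq:quad} equals
\[
\frac{\chi(\lambda_l)-\chi(\lambda_{l'})}{\lambda_l-\lambda_{l'}},
\]
read as a derivative when $\lambda_l=\lambda_{l'}$. All these matrices of divided differences are thus positive semidefinite. Loewner's theorem~\cite{Loe34},~\cite[Ch.~12]{SSV} states that a nonnegative $C^1$ function on $(0,\infty)$ with this property has the form
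\[
\chi(\lambda)=b_0+b_1\lambda+\int\frac\lambda{\lambda+u}\,\mu(\dd u)
\]
with $b_0,b_1\ge0$ and a measure $\mu$. Since $\chi$ is bounded, $b_1=0$ and $\mu$ is finite. Since $C$ is integrable, $b_0=\chi(0^+)=0$. Dividing by $\lambda$ and inverting the Laplace transform gives \eqref{eq:mix}.
\end{IEEEproof}

\begin{remark}
We have shown that, on all grids, harmless lines imply harmless inertia, which implies harmless damping. Section~\ref{sec:family} shows that neither implication can be reversed.
\end{remark}

\subsection{Long correlation times}
We now turn to the regime emphasized in Ref.~\cite{Tyl20}. Replace $C(t)$ by $C(t/\tau_0)$, and let $\tau_0\to\infty$ on a fixed grid.

\begin{prop}\label{prop:slow}
Suppose that $\nu^\beta S(\nu)\to c>0$ as $\nu\to\infty$, with $1<\beta<3$, and that the grid has at least one tie. Then $\cP_\beta=\lim_{\tau_0\to\infty}\tau_0^{\beta-1}\cP$ exists and is positive. For $\beta=2$ it equals $c\,(\LL^{-1})_{11}/2$. Otherwise,
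\begin{equation}\label{eq:slow}
\cP_\beta=\frac{c\sin(\pi\beta/2)}\pi\int\lambda^{1-\beta}\big[G_{11}(\lambda)-\kappa_\beta\big]\dd\lambda ,
\end{equation}
where $\kappa_\beta=0$ for $\beta<2$ and $\kappa_\beta=(\LL^{-1})_{11}$ for $\beta>2$. In each inertia $m_j$, the limit $\cP_\beta$ is strictly decreasing if $\beta<2$, constant if $\beta=2$, and strictly increasing if $\beta>2$.
\end{prop}

\begin{cor}\label{cor:factor}
Under the same assumptions, let $K>1$ and $\bm M/K\le\bm M'\le\bm M$. Then $\cP_\beta(\bm M')/\cP_\beta(\bm M)$ lies between $1$ and $K^{1-\beta/2}$. The latter value is approached when all $m_j>0$, $\bm M'=\bm M/K$ and $\bm D\to0$.
\end{cor}

\begin{IEEEproof}
The rescaled spectrum is $\tau_0S(\tau_0\nu)$, and $\tau_0^\beta S(\tau_0\nu)\le c'\nu^{-\beta}$. Because $\LL$ is invertible, $\re Y_{11}(\ii\nu)=\nu^2\|\bm D^{1/2}\bm G(\ii\nu)\hat e^1\|^2$ is positive and $O(\min\{\nu^2,1\})$. Dominated convergence gives
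\begin{equation}\label{eq:limit}
\cP_\beta=\frac c\pi\int\nu^{-\beta}\re Y_{11}(\ii\nu)\,\dd\nu>0 .
\end{equation}
Comparing \eqref{eq:P} and \eqref{eq:Pmix} for $C=e^{-\lambda|t|}$ gives
\begin{equation}\label{eq:Glambda}
G_{11}(\lambda)=\frac2\pi\int\frac{\re Y_{11}(\ii\nu)}{\nu^2+\lambda^2}\,\dd\nu .
\end{equation}
This extends to $\lambda=0$ by monotone convergence, which settles $\beta=2$. For $1<\beta<2$,
\[
\nu^{-\beta}=\frac{2\sin(\pi\beta/2)}\pi\int\frac{\lambda^{1-\beta}}{\nu^2+\lambda^2}\,\dd\lambda .
\]
For $2<\beta<3$ the same identity holds with $(\nu^2+\lambda^2)^{-1}-\nu^{-2}$ in place of $(\nu^2+\lambda^2)^{-1}$. In each case the integrand has one sign, so \eqref{eq:limit} and \eqref{eq:Glambda} give \eqref{eq:slow}.

For $\lambda>0$, the matrix $\bm G(\lambda)^{-1}$ is positive definite and irreducible, with nonpositive off-diagonal entries. All entries of its inverse are therefore positive, and
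\[
\partial G_{11}(\lambda)/\partial m_j=-\lambda^2G_{1j}(\lambda)^2<0 .
\]
The sign of $\sin(\pi\beta/2)$ now gives the monotonicity.

For the corollary, note that
\begin{align*}
\bm G(\lambda;\bm M,\bm D)&\le\bm G(\lambda;\bm M',\bm D)\le\bm G(\lambda;\bm M/K,\bm D/\sqrt K)\\
&=\bm G(\lambda/\sqrt K;\bm M,\bm D).
\end{align*}
Insert this in \eqref{eq:slow} and rescale $\lambda$. If all $m_j>0$, the integral in \eqref{eq:slow} converges monotonically to a finite nonzero limit as $\bm D$ is scaled to zero. At $\bm D=0$ and $\bm M'=\bm M/K$, the second inequality is an equality.
\end{IEEEproof}

\begin{remark}
OU noise has $\beta=2$. For tied grids, this case gives the independence of inertia conjectured in Ref.~\cite{Tyl20}. It is an instance of the invariance of absorbed power under Brownian forcing~\cite{Cla12}. Proposition~\ref{prop:slow} shows that a long correlation time is not enough to produce it: in the range $1<\beta<3$, it holds at this one exponent only.
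\end{remark}

\section{Examples}\label{sec:ex}
\subsection{A family that separates all the classes}\label{sec:family}
Consider $C(t)=(1+\alpha|t|)e^{-|t|}$, whose spectrum is nonnegative exactly when $|\alpha|\le1$. With $u=1+x$, Eq.~\eqref{eq:WU} gives
\begin{align*}
W/2&=1-\alpha-(1-3\alpha)u^{-1}-2\alpha u^{-2},\\
U/2&=1-(1-2\alpha)u^{-1}-2\alpha u^{-2}.
\end{align*}
Thus $W^{(2N-1)}$ has the sign of $(1-3\alpha)u+4N\alpha$, and $U^{(2N-1)}$ has the sign of $(1-2\alpha)u+4N\alpha$, for $u>1$. A correlator of the form \eqref{eq:mix} is positive and log-convex for $t>0$, which here forces $\alpha=0$. The harmless ranges are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Upgrade & At most $N$ buses & All grids\\
\hline
Damping & $-\frac1{4N-2}\le\alpha\le\frac12$ & $0\le\alpha\le\frac12$\\
Inertia & $-\frac1{4N-3}\le\alpha\le\frac13$ & $0\le\alpha\le\frac13$\\
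Lines & (not determined) & $\alpha=0$\\
\hline
\end{tabular}
\end{center}
The three classes of noises are distinct, and so are the conditions for different $N$. For every $N$ there is a noise under which inertia is harmless on all grids with $N$ buses, but not on a path with $N+1$.

These conclusions can be checked by hand on small grids, since \eqref{eq:time} gives $\cP=Y_{11}(1)-\alpha Y_{11}'(1)$. Take $\alpha=-1/3$, for which $S$ is a decreasing, low-pass spectrum. On two buses with $m_1=10$ and unit dampings, ties and line weight,
\[
\cP=\frac{31q^2-6q+5}{3(13q-1)^2},\qquad q=m_2+3 .
\]
This increases with $m_2$ for $m_2>19/4$, although inertia at the source is harmless.

Next take $\alpha=-1$, so that $W\in\cB_1$. Consider two islanded buses with $m_1=w_{12}=1$, and let the damping tend to zero. For $m_2=0$ we find $G_{11}\to s^{-2}$ and $\cP\to0$. For $m_2=1$ we find $G_{11}\to[s^{-2}+(s^2+2)^{-1}]/2$ and $\cP\to2/9$. The ratio of the two efforts is unbounded, so Corollary~\ref{cor:approx} has no analogue for $N=1$.

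\subsection{Turbulent spectra}
Consider spectra of von K\'arm\'an and Kaimal type,
\begin{equation}\label{eq:wind}
S(\nu)\propto(1+\tau_0^2\nu^2)^{-\beta/2},\qquad S(\nu)\propto(1+\tau_0|\nu|)^{-\beta},
\end{equation}
with $\beta>1$. Both are bounded, integrable mixtures of Gaussians, so they meet our assumptions.

Let $\beta\le2$. As functions of $x=\nu^2$, both spectra are positive on $(0,\infty)$ and holomorphic off $(-\infty,0]$. For $\im x>0$ their argument lies in $(-\pi\beta/2,0)$, so their imaginary part is negative. A function with these properties is a nonnegative constant plus the Stieltjes transform of a measure on $[0,\infty)$~\cite[Ch.~7]{SSV}. Here the constant vanishes, and there is no atom at $0$ because $S$ is bounded. Hence $S$ is a mixture of Lorentzians, which is \eqref{eq:mix}. Inertia, damping and lines are all harmless, on every grid and at every correlation time.

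Let $\beta>2$. Now $W$ is positive for $x>0$ and tends to zero at infinity, so $W\notin\cB_1$. For a single machine with tie $a$, Eq.~\eqref{eq:P} and the kernel $\rho_g$ of Section~\ref{sec:main} give $\cP\to W(a/m)/(2a)$ as $d\to0$. Adding inertia to a light, weakly damped machine can thus multiply the effort by an arbitrarily large factor.

The exponents $5/3$ and $7/3$ reported for wind power~\cite{Apt07,Ban17} lie on opposite sides of the threshold. Ref.~\cite{Tyl20} found numerically that dividing inertia by ten leaves the effort under slow OU noise unchanged. On a tied grid, and in the limit $\tau_0\to\infty$, Corollary~\ref{cor:factor} shows that the same reduction raises the effort by a factor of up to $10^{1/6}\approx1.47$ for $\beta=5/3$. For $\beta=7/3$ it lowers the effort, by a factor that can reach $10^{-1/6}\approx0.68$. These figures assume that the power laws extend to the oscillation frequencies of the grid, which are higher than those at which the laws were measured.

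\section{Conclusion}\label{sec:concl}
For linearized lossless grids with possible ties to an infinite bus, we have found exactly which stationary fluctuations make an upgrade harmless for the primary control effort. For inertia and damping, the graph enters only through the length of the longest simple path from the source to the upgrade. For lines, the noises that are safe on all grids are the OU mixtures. No homogeneity of the machines is needed. The criteria are guarantees over all parameter values, so a noise that violates them may still be benign on a particular grid.

On tied grids, whether inertia helps against slow fluctuations with exponent $1<\beta<3$ is decided by the sign of $2-\beta$. An assessment of inertia needs based on this metric should therefore use the shape of the spectrum at the grid's own frequencies, and not only a correlation time. Line losses, correlations between sources and a size-dependent criterion for lines remain open.

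\end{document}
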